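# Learning in Supermodular Bayesian Games without Diminishing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers the threshold learning rule of Beggs (2015), with step size $1/n$ and bandwidth $n^{-\eta}$, in strictly supermodular Bayesian games with one-dimensional signals and finitely many actions. Play was known to approach an arc of equilibria if the game has dominance regions and diminishing returns. These assumptions keep the constraints on the thresholds slack. Here the constraints may bind. With twice continuously differentiable primitives, dominance regions, a mild sign condition on the kernel and $1/5\le\eta<1/2$, play converges almost surely to a single equilibrium. Dominance regions can be replaced by a condition which holds for almost all action costs if $\eta=1/3$, or if the kernel is corrected at the ends of the signal interval and $1/5\le\eta<1$. In this last result Lipschitz primitives suffice when $\eta\ge1/3$.

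Keywords: Bayesian games, learning, supermodular games, projected stochastic approximation, monotone dynamics

## 1. Introduction

In many Bayesian games a player moves to higher actions as his signal passes a sequence of thresholds. Beggs (2015) asks whether equilibrium thresholds can be found by trial and error. Under his rule each threshold is moved in the direction indicated by the latest payoffs, which are weighted by the closeness of the latest signal to that threshold. A projection then puts the thresholds back in order.

His main result, Theorem 2, states that in a smooth strictly supermodular game the limit set of play is an ordered arc of equilibria which are not linearly unstable. The arc is shown to be a point if equilibrium is unique or the primitives are real analytic. Two further assumptions are needed. The extreme actions must be dominant at extreme signals, and the gain from raising one's action must fall with its level. Together they make the projection irrelevant in the long run. They also exclude games in which fixed costs lead a player to skip an action, and games in which it is an equilibrium for nobody to invest.

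This paper allows the projection to remain active for ever. Theorem 1 removes diminishing returns and gives convergence to a single equilibrium without analyticity. It uses a sign condition on the kernel which every non-negative kernel satisfies. Theorem 2 also replaces dominance regions by a generic condition, for one bandwidth under the original rule and for a range of bandwidths under a boundary correction. With smooth primitives, linearly unstable equilibria are avoided, including those on the boundary.

The closest earlier results, besides Beggs (2015), are the following. Beggs (2009) treats binary actions and shows that with two players all limit points are equilibria. Benaïm (2000) and Benaïm and Faure (2012) study stochastic approximation of smooth irreducible co-operative vector fields. They rely on the description of chain transitive sets in Hirsch (1999) and on normal hyperbolicity. Chen and Lucas (2014) and Benaïm (2016) obtain convergence to one point of a continuum of equilibria by shadowing, in smooth gradient-like systems. These methods do not apply directly when constraints bind. The mean dynamics is then not differentiable, and it need not be strongly monotone, since distinct solutions can merge. The noise may also be degenerate.

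The proof given here uses order comparisons instead. It borrows from Pemantle (1990) and Benaïm and Faure (2012) the plan of showing that the noise repeatedly has a fixed chance of causing an escape. The comparison of an orbit with its own time shifts is in the spirit of Hirsch (1985), and times are selected by the method of Pliss (1972).

Sections 2 and 3 describe the game and its equilibria, and Section 4 gives examples. Section 5 sets out the learning rule, Section 6 states the results and Section 7 concludes. Proofs are in the Appendix.

## 2. The Static Game

There are $p\ge2$ players. Nature draws $\theta=(\theta_0,\dots,\theta_p)\in[0,1]^{p+1}$ from a density $f$. Player $i$ observes $\theta_i$, which has marginal density $f_i$. He chooses $a_i\in\{0,\dots,m(i)\}$, where $m(i)\ge1$, and receives $U_i(a,\theta)$.

**Assumption 1** *The density $f$ is strictly positive, and $f$ and each $U_i(a,\cdot)$ are Lipschitz.*

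**Assumption 2** *The functions $f$ and $U_i(a,\cdot)$ are twice continuously differentiable.*

Put $\Delta U^i_j(a_{-i},\theta)=U_i(j,a_{-i},\theta)-U_i(j-1,a_{-i},\theta)$. Given the strategies of the others, let $\Delta V^i_j(\theta_i)$ be its expectation conditional on $\theta_i$.

**Assumption 3** *Each $\Delta U^i_j$ is strictly increasing in $a_l$ for every $l\ne i$. If the others use increasing strategies, each $\Delta V^i_j$ is non-decreasing in $\theta_i$.*

The games which Beggs (2015) calls strictly supermodular with increasing beliefs have these properties (see his Section 2 and Athey (2001)). Assumptions 1 and 3 are maintained throughout.

## 3. Equilibrium Conditions

An increasing strategy is described by a vector of cutoffs in
$$\Sigma_i=\{k^i:0\le k^i_1\le\dots\le k^i_{m(i)}\le1\}.$$
The action played is the number of cutoffs not exceeding $\theta_i$. The set $\Sigma=\prod_i\Sigma_i$ is a convex polytope and a lattice in the coordinatewise order.

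Write $\|x\|$ for the Euclidean norm, $|x|$ for the maximum norm and $|x|_+=|x^+|$. Thus $|y-x|_+$ is the largest amount by which a coordinate of $y$ exceeds that of $x$. A scalar added to a vector is added to each coordinate.

The derivative of player $i$'s ex ante payoff with respect to $k^i_j$ is
$$G^i_j(k)=-f_i(k^i_j)\,\Delta V^i_j(k^i_j;k^{-i}).$$
The map $G$ is Lipschitz. Raising an opponent's cutoff by $\delta$ lowers his action on an interval of signals of length $\delta$. So there is $\gamma>0$ such that
$$G^i_j(y)-G^i_j(x)\ge\gamma|y^{-i}-x^{-i}|\quad\text{if }y\ge x\text{ and }y^i_j=x^i_j. \tag{1}$$

Let $N(k)=\{\nu:\langle\nu,y-k\rangle\le0\ \ \forall y\in\Sigma\}$ be the normal cone. A binding constraint involves only equal cutoffs of one player. Hence, for any positive functions $\varphi_i$,
$$\nu\in N(k)\ \Rightarrow\ \big(\varphi_i(k^i_j)\nu^i_j\big)_{i,j}\in N(k). \tag{2}$$

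**Lemma 1** (Beggs (2015)) *The profile $k$ is an equilibrium if and only if $G(k)\in N(k)$.*

**Definition 1** *A player is responsive at $k$ if one of his cutoffs lies in $(0,1)$. The profile $k$ is a corner if at most one player is responsive.*

The next two assumptions are alternatives.

**Assumption 4** (dominance regions) *There is $\underline\theta>0$ such that, for each $i$, action $0$ is strictly best for all $(a_{-i},\theta_{-i})$ when $\theta_i\le\underline\theta$, and action $m(i)$ is strictly best for all $(a_{-i},\theta_{-i})$ when $\theta_i\ge1-\underline\theta$.*

**Assumption 5** *In each corner equilibrium every player, with at most one exception, uses a single action which is his unique best reply at every signal in $[0,1]$.*

Assumption 5 places no restriction on equilibria with two responsive players. These may be degenerate, may form continua and may leave actions unused.

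**Lemma 2** *Assumption 4 implies Assumption 5. Whether or not Assumption 4 holds, the game with payoffs $U_i(a,\theta)-c_i(a_i)$ satisfies Assumption 5 for Lebesgue almost every vector of costs $(c_i(j))_{i,j}$.*

**Definition 2** *Let Assumption 2 hold. Let $k$ be an equilibrium and $E$ the subspace parallel to the smallest face of $\Sigma$ containing it. Then $k$ is linearly unstable if $G(k)$ is in the relative interior of $N(k)$ and $DG(k)$, restricted to $E$ and projected orthogonally onto $E$, has an eigenvalue with positive real part.*

In the interior of $\Sigma$ this is the usual definition.

## 4. Examples

**Example 1** (*Investment with a fixed cost*)

Two players have independent uniform signals and actions $0,1,2$. Payoffs are
$$U_i=a_i(\theta_i+a_l)-c(a_i),\qquad c(0)=0,\quad c(1)=2,\quad c(2)=3,$$
where $l\ne i$. Returns are increasing and action 1 is never optimal, so in equilibrium player $i$'s cutoffs have a common value $u_i$. This is the point of $[0,1]$ nearest to $2u_l-\frac12$. There are three equilibria, with $u_1=u_2\in\{0,\frac12,1\}$.

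Assumption 4 fails, but the two corner equilibria satisfy Assumption 5. At the middle equilibrium $G^i=(\frac12,-\frac12)$ and the eigenvalues in Definition 2 are $1$ and $-3$. Under the rules covered by Theorem 2, therefore, play converges either to full investment or to none.

**Example 2** (*A continuum on the boundary*)

In these payoffs replace $\theta_i$ by $\phi(\theta_i)$, where $\phi$ is smooth and strictly increasing. Let $\phi(u)$ equal $2u-\frac12$ on $[\frac14,\frac34]$, lie below this line to the left of the interval and lie above it to the right. Assumption 4 now holds. The equilibria are the profiles whose four cutoffs have a common value in $[\frac14,\frac34]$. Theorem 1 shows that play settles at one of them.

## 5. The Learning Rule

The game is repeated with independent draws $\theta(n)$. In period $n$ the players use cutoffs $k(n-1)$ and then learn their realized payoff differences $\Delta U^i_j(n)$. They revise by
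$$k(n)=\Pi_\Sigma\big(k(n-1)+g_n\big),\qquad (g_n)^i_j=-\frac1n\,w_n\big(k^i_j(n-1),\theta_i(n)\big)\,\Delta U^i_j(n), \tag{3}$$
where $\Pi_\Sigma$ is orthogonal projection. The initial period and initial cutoffs are arbitrary.

The **plain rule** is that of Beggs (2015), normalized as in his equations (18) and (19). It is a passive stochastic approximation in the sense of Härdle and Nixdorf (1987), with weights
$$w_n(x,\theta)=h_n^{-1}K\big((x-\theta)/h_n\big),\qquad h_n=n^{-\eta}.$$

**Assumption 6** *(a) $K$ is bounded, vanishes outside some $[-c_K,c_K]$, and has $\int K=1$ and $\int uK(u)\,du=0$. (b) $\int_{-\infty}^uK>0$ and $\int_{-u}^\infty K>0$ for all $u\ge0$.*

Part (a) is Beggs's assumption, and it implies (b) if $K\ge0$. He does not state (b), but some such condition is needed in his theorem too. If $K(u)=4-6u$ on $[0,1]$ and $K=0$ elsewhere, then (a) holds but a player whose cutoffs all start at $0$ never moves them.

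Near $0$ and $1$ part of the kernel falls outside the signal interval. The **corrected rule** uses a standard remedy (see Gasser and Müller (1979)). If $\min(x,1-x)<c_Kh_n$, it sets $w_n(x,\theta)=h_n^{-1}(4-6|x-\theta|/h_n)$ for $\theta$ within $h_n$ of $x$ on the side away from the nearer endpoint, and $w_n(x,\theta)=0$ otherwise. At other $x$ it agrees with the plain rule.

The mean dynamics is
$$\dot x\in G(x)-N(x). \tag{4}$$
Let $\Phi_t$ be its semiflow. By Lemma 1 its rest points are the equilibria. Let $\Sigma(\kappa)$ be the set of profiles at which at least two players have a cutoff in $[\kappa,1-\kappa]$. For integers $T\ge3$ put
$$O_T=\{x\in\Sigma:\Phi_tx\in\Sigma(1/T)\text{ for some }t\in[1,T-1]\}.$$

**Lemma 3** *Each $\Phi_t$ preserves order. For each $T$ there is $H$ such that, for all $x\in O_T$ and $y\in\Sigma$,*
$$|\Phi_Ty-\Phi_Tx|_+\ge H|x-y|_+\quad\Rightarrow\quad\Phi_Ty\ge\Phi_Tx. \tag{5}$$

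In words, a large lead in one coordinate cancels small deficits in all the others. This property takes the place of strong monotonicity.

## 6. Convergence Results

### 6.1 Games with Dominance Regions

**Theorem 1** *Let Assumptions 1–4 and 6 hold. Under the plain rule with $1/5\le\eta<1/2$, $k(n)$ converges almost surely to a single equilibrium, which is not linearly unstable.*

The limit may be random. In contrast with Theorem 2 and Corollary 1 of Beggs (2015), neither diminishing returns nor analyticity is assumed.

### 6.2 Games without Dominance Regions

**Theorem 2** *Let Assumptions 1, 3, 5 and 6 hold. Then $k(n)$ converges almost surely to a single equilibrium in each of the following cases:*

*(a) the plain rule is used and $\eta=1/3$;*

*(b) the corrected rule is used and $1/3\le\eta<1$;*

*(c) the corrected rule is used, Assumption 2 holds and $1/5\le\eta<1$.*

*In each case, if Assumption 2 holds then the limit is almost surely not linearly unstable.*

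Lemma 2 gives the following consequence.

**Corollary 1** *Under Assumptions 1, 3 and 6, in each of cases (a)–(c), the conclusions of Theorem 2 hold for the payoffs $U_i-c_i(a_i)$ for almost every vector of costs.*

The restrictions on $\eta$ ensure that the bias of the rule is no larger in order than its noise.

The idea of the proof is as follows. Since the errors are summable, a limit set which contains a corner equilibrium, or has a least or greatest element, is a point. Along any other path no short piece of an orbit can be ordered by more than the errors. A favourable shock places the process above such a piece, and by (5) the length of the piece then grows geometrically. Once it is long enough, the process stays, up to a small error, above a profile close to the original path. Its limit set is then detectably different. Such a shock repeatedly has probability bounded away from zero, so these paths have probability zero.

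## 7. Conclusion

Threshold learning in strictly supermodular games converges without diminishing returns and, for suitable weights and generic costs, without dominance regions. Two questions are left open. One is whether Assumption 5 can be dropped. The other is whether, in the absence of dominance regions, the plain rule converges for $\eta\ne1/3$.

## Appendix

The letters $c$ and $C$ denote positive constants which may change from line to line. An inequality involving a set holds for each of its points, and $z[u_1,u_2]=\{z(u):u_1\le u\le u_2\}$. Diameters are in the maximum norm. Reversing the order of all actions and signals preserves the assumptions, so each deterministic statement has a mirror image.

### Proof of Lemma 1

Up to a term independent of $k^i$, player $i$'s payoff is $-\sum_j\int_0^{k^i_j}\Delta V^i_jf_i$. This is concave in the quantiles $\int_0^{k^i_j}f_i$, which again range over $\Sigma_i$. By (2), the first-order condition in the quantiles is the one stated. ∎

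### Proof of Lemma 2

Under Assumption 4 all players are responsive in every equilibrium, so Assumption 5 is vacuous.

For the second claim fix $i$ and constant actions $a_{-i}$. The interim payoff difference between two actions of $i$ is monotone in his signal, so it takes only countably many values more than once. For almost every $c_i$ his best reply therefore has unique cutoffs.

Given these, for $l\ne i$ and almost every $c_l$, player $l$ has no ties at signals $0$ and $1$. If his constant action is a best reply, it is then uniquely best at $0$ and $1$, and by monotonicity at every signal. Apply Fubini's theorem and take the union over the finitely many pairs $(i,a_{-i})$. ∎

### Proof of Lemma 3

A solution *with forcing $q$* is a solution of $\dot x\in G(x)+q(t)-N(x)$. The following facts are standard (Brezis (1973), Chapter III). For bounded measurable $q$ there is a unique Lipschitz solution from each initial point. If $q=0$, it has a right derivative at every time, equal to the element of least norm of $G(x)-N(x)$. That norm, the speed $v(x)$, is lower semicontinuous and satisfies $v(\Phi_tx)\le e^{Ct}v(x)$.

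Call a non-empty set $B$ of consecutive cutoffs of one player *free* if they lie in $(0,1)$ and differ from his other cutoffs. Its indicator vector is then orthogonal to the normal cone.

**Lemma A1** *Let $x(t)$ and $y(t)$ be solutions with forcings $q$ and $\tilde q$.*

*(a) For almost every $t$,*
$$\frac12\frac d{dt}\|(x-y)^+\|^2\le\sum_{i,j}(x^i_j-y^i_j)^+\Big(C|x-y|_+-\gamma|y^{-i}-x^{-i}|_++q^i_j-\tilde q^i_j\Big). \tag{6}$$
*Hence, with $\Lambda_t=Ce^{Ct}\ge1$,*
$$|x(t)-y(t)|_+\le\Lambda_t\big(|x(0)-y(0)|_++\sup|q-\tilde q|_+\big). \tag{7}$$

*(b) Suppose $q=0$, $y\ge x$, and a set $B$ of cutoffs of player $i$ is free along both solutions. Then $\Gamma=\sum_{j\in B}(y^i_j-x^i_j)$ satisfies*
$$\dot\Gamma\ge-C\Gamma+\gamma|y^{-i}-x^{-i}|+\textstyle\sum_{j\in B}\tilde q^i_j. \tag{8}$$

*(c) If $q=0$ and $0<\delta\le1$, then $\operatorname{diam}x[0,\delta]\ge c\,\delta\,v(x(\delta))$.*

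*Proof.* (a) Both $x\wedge y$ and $x\vee y$ lie in $\Sigma$. So $(x-y)^+$ has non-negative inner product with $N(x)$ and non-positive inner product with $N(y)$, and the normal terms can be dropped. If $x^i_j>y^i_j$, bound $G^i_j(x)-G^i_j(x\vee y)$ by (1) and $G^i_j(x\vee y)-G^i_j(y)$ by the Lipschitz property. This gives (6), and Gronwall's inequality gives (7).

(b) The normal terms sum to zero over $B$. Now use (1) and the fact that $G^i_j$ does not depend on player $i$'s other cutoffs.

(c) Assume $v(x(\delta))>0$ and let $D$ be the diameter. Almost everywhere $v^2=\langle G,\dot x\rangle$. So, for $0\le u<\delta$,
$$I(u):=\int_u^\delta v^2\le\langle G(x(u)),x(\delta)-x(u)\rangle+CD\int_u^\delta v\le CD\,v(x(u)).$$
The last step uses the fact that $G(x(u))$ is within $v(x(u))$ of $N(x(u))$. Thus $(1/I)'\ge(CD)^{-2}$, and $c\delta v(x(\delta))^2\le I(\delta/2)\le CD^2/\delta$. ∎

By (7), $\Phi_t$ preserves order. To prove (5), first let $x\in\Sigma(1/T)$. Two players $i_1,i_2$ then have free sets separated from their other cutoffs, and from $0$ and $1$, by at least $8r$, where $r=1/(8T\max_im(i))$. Choose $\tau\le1$ so that no solution of (4) moves more than $r/4$ in time $\tau$. Put
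$$\nu=|x-y|_+,\qquad g=|\Phi_\tau y-\Phi_\tau x|_+,\qquad y'=(y\vee x)\wedge(x+r),$$
and let $u(t)=\Phi_ty'-\Phi_tx\ge0$. The two sets remain free along both solutions on $[0,\tau]$.

If $y'=y\vee x$, then $g\le\Lambda_1|u(t)|$. Otherwise $|u(0)|=r$ and $|u(t)|\ge r/2$. In either case $|u(t)|\ge cg$ on $[0,\tau]$.

Since $|u|=\max(|u^{-i_1}|,|u^{-i_2}|)$, it may be assumed that $\int_0^{\tau/3}|u^{-i_1}|\ge cg$. By (8), $|u^{i_1}|\ge cg$ on $[\tau/3,\tau]$, and then $|u^{i_2}|\ge cg$ on $[2\tau/3,\tau]$. Also $\Phi_ty\ge\Phi_ty'-C\nu$. On the last interval, therefore, every bracket in (6) for the pair $\Phi_tx,\Phi_ty$ is at most $C\nu-cg$. If $g$ is at least a large multiple of $\nu$, then $\|(\Phi_tx-\Phi_ty)^+\|$, which is at most $C\nu$, reaches zero by time $\tau$.

For $x\in O_T$, apply this from the time at which its orbit is in $\Sigma(1/T)$, and use (7) before and after. ∎

From now on $\Lambda=\Lambda_T$, and $H$ is taken to be at least $\Lambda$.

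### Paths with Summable Errors

For a function $X$ from a half-line to $\Sigma$ and integers $m$, put
$$e_m(X)=\sup_{m-1\le t\le t'\le m}|X(t')-\Phi_{t'-t}X(t)|,\qquad\varepsilon_X(t)=\sum_{m>t}e_m(X).$$
Call $X$ a *path* if this series converges. By telescoping, $|X(t+u)-\Phi_uX(t)|$ is at most $\Lambda_u$ times the sum of the $e_m$ whose intervals overlap $(t,t+u)$. In particular it is at most $\Lambda_u\varepsilon_X(t)$. The limit set $\mathcal L(X)$ is therefore compact with $\Phi_t\mathcal L(X)=\mathcal L(X)$ (cf. Benaïm (1999)). If it is a point, that point is an equilibrium.

**Lemma A2** *Under Assumption 5, either a path converges or its limit set has a neighbourhood in $\Sigma$ contained in some $O_T$.*

*Proof.* Suppose first that $\mathcal L(X)$ contains a corner equilibrium $k$. Choose $i$ so that all other players are as in Assumption 5. For $l\ne i$, $G^l(k)$ has negative inner product with every edge of $\Sigma_l$ leaving the vertex $k^l$. Along solutions near $k$, therefore, $\frac d{dt}\|x^l-k^l\|\le-c$ while $x^l\ne k^l$. Put
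$$\Theta(x)=\sum_j\int_{k^i_j}^{x^i_j}\frac{u-k^i_j}{f_i(u)}\,du.$$
By (2), the monotonicity of $\Delta V$ and Lemma 1,
$$\dot\Theta\le-\sum_j(x^i_j-k^i_j)\,\Delta V^i_j(x^i_j;x^{-i})\le C|x^i-k^i|\,|x^{-i}-k^{-i}|.$$
So $\sqrt\Theta+\sum_{l\ne i}\|x^l-k^l\|$ does not increase along solutions near $k$. This function is Lipschitz and comparable to $|x-k|$. If $X(t)$ is close to $k$ and $t$ is large, its value along $X$ can subsequently rise by at most $C\varepsilon_X(t)$. Hence $X\to k$.

Next, any solution $x(t)$ which consists of corners has a corner equilibrium in its closure. This is clear if its speed ever vanishes. If not, some player $i$ is responsive at some time, and $x^{-i}$ is then constant on an interval. Suppose the maximal such interval has a finite right endpoint. There the right derivative of $x^{-i}$ is zero, since normal cones are closed, so that of $x^i$ is not. Thus $i$ is responsive just afterwards and $x^{-i}$ remains constant, a contradiction. So $x^{-i}$ is constant for ever, and player $i$'s payoff grows at rate $v^2$. Hence $\liminf v=0$, and some limit point is a corner equilibrium.

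If $\mathcal L(X)$ contains no corner equilibrium, each of its points is consequently interior to some $O_T$. These sets increase with $T$, and compactness completes the proof. ∎

The next lemma says that a path leaving a nearly stationary point upwards cannot pass another which approaches it from above.

**Lemma A3** *For each $T$ there is $A\ge1$ with the following property. Let $Z$ and $Y$ be paths, with $Z$ in $O_T$ from time $t$ on. Put $x=Z(t)$ and $y=Y(t')$. Suppose that $\varepsilon>0$ is an upper bound for*
$$\operatorname{diam}\Phi_{[0,T]}x,\qquad|x-y|_+,\qquad\varepsilon_Z(t),\qquad\varepsilon_Y(t'),$$
*and that $|\Phi_Ty-x|_+\ge A\varepsilon$. Then either*

*(i) $\mathcal L(Z)\le x+A\varepsilon$, or*

*(ii) $\mathcal L(Y)\ge x-A\varepsilon$, and $|Y(u)-x|_+>\varepsilon$ for all $u\ge t'$.*

*Proof.* Write $\Phi=\Phi_T$, $\ell(\cdot)=|\cdot-x|_+$ and $\bar\varepsilon=6\Lambda\varepsilon$. Put
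$$x_j=Z(t+jT),\quad y_j=Y(t'+jT),\quad\xi_j=|x_j-\Phi x_{j-1}|,\quad\xi'_j=|y_j-\Phi y_{j-1}|.$$
Then $\sum_j(\xi_j+\xi'_j)\le4\Lambda\varepsilon$. Choose a level $r\in[2H\bar\varepsilon,5H\bar\varepsilon]$ such that
$$|\ell(\Phi x_j)-r|>H\xi_j,\qquad|\ell(\Phi y_j)-r|>H\xi'_j\qquad(j\ge1). \tag{9}$$
This is possible because the excluded levels have measure at most $2H\bar\varepsilon$.

Let $j^*$ be the first $j$ with $\ell(\Phi x_j)>r$, and $l^*$ the first $l$ with $\ell(\Phi y_l)<r$. If $A\ge72H^2\Lambda$, both are at least 1. The claim is that $\Phi x_j\le\Phi y_l$ whenever $j<j^*$ and $l<l^*$. Since $|\Phi y_l-\Phi x_j|_+\ge\ell(\Phi y_l)-\ell(\Phi x_j)$, this follows from (5) by induction, in three cases.

- If $l=0$, then $|x_j-y_0|_+\le r+2\bar\varepsilon\le7H\bar\varepsilon$, while the lead is at least $A\varepsilon-r\ge7H^2\bar\varepsilon$.
- If $j=0<l$, the case $(0,l-1)$ gives $|x-y_l|_+\le\varepsilon+\xi'_l\le\bar\varepsilon$, while the lead is at least $r-\varepsilon\ge H\bar\varepsilon$.
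- If $j,l\ge1$, the case $(j-1,l-1)$ gives $|x_j-y_l|_+\le\xi_j+\xi'_l$, while by (9) the lead exceeds $H(\xi_j+\xi'_l)$.

If $j^*$ and $l^*$ were both finite, the claim would give $\ell(\Phi x_{j^*})-\ell(\Phi y_{l^*})\le\Lambda(\xi_{j^*}+\xi'_{l^*})$, contrary to (9).

If $j^*=\infty$, then $x_j\le x+C\varepsilon$ for all $j$. By (7), (i) follows for large $A$.

If $l^*=\infty$, then $y_l\ge x-\bar\varepsilon$ for all $l$, which gives the first part of (ii). Also $\ell(y_l)\ge r-\bar\varepsilon\ge\bar\varepsilon$ for $l\ge1$. If $\ell(Y(u))\le\varepsilon$, the next $y_l$ would have $\ell(y_l)\le(2\Lambda+1)\varepsilon<\bar\varepsilon$. This gives the second part. ∎

**Lemma A4** *If a path is eventually in $O_T$ and its limit set has a least or a greatest element, then it converges.*

*Proof.* By symmetry let $k$ be the least element of $\mathcal L(X)$. By invariance and monotonicity it is a rest point. Suppose that $k'\ne k$ is another limit point, and write $k'=\Phi_Tk''$ with $k''\in\mathcal L(X)$. Fix $\varepsilon>0$ with $(A+2)\varepsilon<|k'-k|$.

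Lemma A3 applies with $Z=Y=X$, if $t$ and $t'$ are large, $X(t)$ is close enough to $k$ and $X(t')$ is close enough to $k''$. But (i) fails because $k'$ is a limit point, and (ii) fails because $k$ is. ∎

**Lemma A5** *Suppose $r,\mu>0$ and $\Phi_ry\ge w$ for all $y\in\Sigma$ with $y\ge w-\mu$. If a path has $X(t)\ge w-\mu$ and $2\Lambda_{r+1}\varepsilon_X(t)\le\mu$, then $\mathcal L(X)\ge w-\mu$.*

*Proof.* For all $r'$ in a short interval $[r,r_1]$ and all such $y$, $\Phi_{r'}y\ge w-\mu/2$. So $X(t+r')\ge w-\mu$. This can be iterated, and every large number is a sum of elements of $[r,r_1]$. ∎

### Escape from an Unsettled Path

Fix $T$, a compact set $S\subset O_T$ and $d\in(0,1)$. Call a path $Z$ *unsettled from $s$* if

- for all $t\ge s$, every point of $\Sigma$ within $d$ of $Z(t)$ is in $S$; and
- there is no $x\in S$ with $\mathcal L(Z)\ge x-d$ or $\mathcal L(Z)\le x+d$.

**Lemma A6** *Put $H_1=2H\Lambda$. For each $J$ there is $C_J$ with the following property. Let $Z$ be unsettled from $t$, let $z(u)=\Phi_uZ(t)$, and let $\varepsilon\in(0,1/C_J]$ be an upper bound for $\varepsilon_Z(t)$. Then $z[0,J+2T]\subset S$. Moreover, if a vector $y$ satisfies $y\ge z[u_1,u_2]$, where $0\le u_1\le u_2\le J$, then*
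$$|y-z(u')|_+\ge H_1^{-1}\operatorname{diam}z[u_1+2T,u_2+2T]-C_J\varepsilon\qquad(0\le u'\le J). \tag{10}$$

*Proof.* The inclusion holds since $|z(u)-Z(t+u)|\le\Lambda_u\varepsilon$. Put $\mu=2\Lambda_{J+T+1}\varepsilon$, which is at most $d$ for large $C_J$. It suffices to show that, for $u,u'\in[0,J]$,
$$|z(u+2T)-z(u'+2T)|\le H\Lambda|z(u)-z(u')|_++2H\mu. \tag{11}$$
Indeed, (10) follows on maximizing over $u\in[u_1,u_2]$.

Suppose (11) fails. By (7), $g=|z(u'+2T)-z(u+2T)|_+$ must exceed its right-hand side. Put $x=z(u+T)$ and $w=z(u'+T)$. Then $|w-x|_+\ge g/\Lambda$, so (5) gives $w\ge x$.

Assume $\delta=u'-u>0$. Then $\Phi_{j\delta}x$ is non-decreasing in $j$. If $y'\in\Sigma$ and $y'\ge w-\mu$, then $|x-y'|_+\le\mu$ and $|\Phi_Ty'-\Phi_Tx|_+\ge g-\Lambda\mu\ge H\mu$. So $\Phi_Ty'\ge\Phi_Tx$. For a multiple $r$ of $\delta$ in $[T,T+J]$ it follows that $\Phi_ry'\ge\Phi_rx\ge w$.

Since $Z(t+u'+T)\ge w-\mu$, Lemma A5 gives $\mathcal L(Z)\ge w-d$, a contradiction. If $u'<u$, the mirror argument gives $\mathcal L(Z)\le x+d$, again a contradiction. ∎

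Speed is not continuous, so it is convenient to use the Lipschitz function $\omega(x)=\operatorname{diam}\Phi_{[0,1]}x$. By Lemma A1(c), with constants depending on $J$,
$$c\,\omega(\Phi_Jx)\le v(\Phi_ux)\le C\omega(x)\qquad(1\le u\le J). \tag{12}$$

The size of the noise at time $t$ will be $\sigma_t=e^{-(1-\eta)t/2}$. For a path $Z$ put
$$\rho_m=\frac{\sigma_m}{\sigma_m+\omega(Z(m))}.$$
Say that $Z$ is *$Q$-quiet from* the integer $s$ if $e_{s+j}(Z)\le Qj\sigma_{s+j}$ for all $j\ge1$. Say that $s$ is *$(\lambda,Q)$-good* if in addition $\rho_{s+j}\le e^{\lambda j}\rho_s$ for all $j\ge1$.

Finally, let $P_\mu x$ be the value at time $T$ of the solution from $x$ whose forcing equals $\mu$ in every coordinate when $\Phi_tx\in\Sigma(1/(2T))$, and is zero at other times.

**Lemma A7** *There is $\lambda>0$ such that for every $Q\ge1$ there is $M$ for which the following holds for all large integers $s$. Suppose that*
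$$s\text{ is }(\lambda,Q)\text{-good for }Z,\quad Y\text{ is }Q\text{-quiet from }s+T,\quad Y(s+T)\ge P_{M\sigma_s}Z(s)-Q\sigma_s. \tag{13}$$
*If $Z$ is unsettled from $s$, then $\mathcal L(Y)\ge x-d$ for some $x\in S$.*

*Proof.* Put $\chi=d/(4AH_1)$ and $\chi'=\chi/(6H\Lambda H_1)$. Choose an integer $L$ so that among any $L-8$ points of any subset of $\Sigma$, two are within $\chi'$ times its diameter. Put $R=(L-1)T$ and $J=2R+6T$.

Below, $c$ and $C$ may depend on these numbers but not on $Q$. The remaining quantities are chosen in the order $\lambda,Q,M_1,M,s$.

For $b=0,1,\dots$ let
$$t_b=s+bJ,\qquad z_b(u)=\Phi_uZ(t_b),\qquad y_b=Y(t_b+T),\qquad\omega_b=\omega(Z(t_b)).$$
For some $Q'\ge Q$ depending on $Q$, the number $\varepsilon_b=Q'(b+1)\sigma_{t_b}$ bounds both $\varepsilon_Z(t_b)$ and $\varepsilon_Y(t_b+T)$. If $s$ is large, Lemma A6 applies at every $t_b$.

Put $C_1=2\Lambda_J^2/\sigma_J$. Say that stage $b$ has *width* $\delta$ if
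$$y_b\ge z_b[T,T+\delta]-C_1\varepsilon_b.$$
If it has width $\delta\le R$, then (7) and (10) give
$$|\Phi_Ty_b-z_b(u')|_+\ge H_1^{-1}\operatorname{diam}z_b[4T,4T+\delta]-C\varepsilon_b\qquad(0\le u'\le J). \tag{14}$$

*Step 1: the width grows.* Put $\pi_b=\rho_{t_b}/\rho_{t_{b+1}}$. There are $c_1\in(0,1)$ and $C_2$, independent of $Q$, with the following property. If stage $b$ has width $\delta\le R$ and
$$\delta\,\omega_{b+1}\ge C_2\varepsilon_b, \tag{15}$$
then $\delta'=(1+c_1\pi_b)\delta$ is at most $2\delta$, and stage $b+1$ has width $\delta'$.

To see this, note that for large $C_2$, (15) gives $\omega_{b+1}\ge\sigma_{t_{b+1}}$ and $\omega(z_b(J))\ge\omega_{b+1}/2$. By the definition of $\pi_b$ and (12), $\pi_b\omega_b\le C\omega_{b+1}$ and $\pi_b\le C$. So $\delta'\le2\delta$ for small $c_1$.

By Lemma A1(c) and (12), the right side of (14) is at least $c\delta\omega_{b+1}-C\varepsilon_b$. On the other hand, for $u\in[T,T+\delta']$,
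$$|z_b(u)-y_b|_+\le C_1\varepsilon_b+C(\delta'-\delta)\omega_b\le C_1\varepsilon_b+Cc_1\delta\omega_{b+1}.$$
For small $c_1$ and large $C_2$, (5) now gives $\Phi_Ty_b\ge z_b(u+T)$. Hence $\Phi_Jy_b\ge z_b(u+J)$, and
$$y_{b+1}\ge z_{b+1}(u)-2\Lambda_J^2\varepsilon_b\ge z_{b+1}(u)-C_1\varepsilon_{b+1},$$
as claimed.

Define $\lambda$ by $e^{\lambda J}=1+c_1/4$. Let $M_1$ be large, depending on $Q$. Steps 2 to 4 assume that $\delta_0:=M_1\rho_s\le R$.

*Step 2: stage 0 has width $\delta_0$.* The orbit $z_0$ lies in $\Sigma(1/(2T))$ on a subinterval of $[1,T]$ of length $c$. Let $\phi$ rise linearly from 0 to 1 on this interval and be constant on either side.

For $0\le u\le\delta_0$, the function $z_0(t+u\phi(t))$ is a solution with forcing $u\dot\phi\,\dot z_0$. By (12) this forcing is at most $C\delta_0\omega_0\le CM_1\sigma_s$. If $M\ge CM_1$, then (7) gives $P_{M\sigma_s}Z(s)\ge z_0(T+u)$. The claim follows from (13).

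*Step 3: width $R$ is reached.* Put $\delta_{b+1}=(1+c_1\pi_b)\delta_b$. As $s$ is good, $\pi_0\cdots\pi_{b-1}\ge e^{-\lambda Jb}$. Since $\log(1+c_1e^u)$ is increasing and convex in $u$, it follows that $\delta_b\ge\delta_0(1+c_1/2)^b$. Therefore
$$\delta_b(\omega_{b+1}+\sigma_{t_{b+1}})=\frac{\delta_b\,\sigma_{t_{b+1}}}{\rho_{t_{b+1}}}\ge M_1\frac{(1+c_1/2)^b}{(1+c_1/4)^{b+1}}\,\sigma_{t_{b+1}}\ge\frac{cM_1}{Q'}\,\varepsilon_b.$$
So $\delta_b\omega_{b+1}\ge(cM_1/Q'-2R)\varepsilon_b$ whenever $\delta_b\le2R$. For large $M_1$ this implies (15), and Step 1 can be repeated up to the first $b$ with $\delta_b\ge R$. That stage has width $R$, and $\delta_b\le2R$.

Drop the subscript $b$ from $y$, $z$ and $\varepsilon$, and put
$$D=\operatorname{diam}z[4T,LT],\qquad D'=\operatorname{diam}z[(L-1)T,LT].$$
As in Step 1, $D\ge c\,\omega_{b+1}$. Thus $D/\varepsilon$ can be made as large as desired by the choice of $M_1$.

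*Step 4: the path $Y$ is trapped.* Suppose first that $D'\le\chi D$. Apply Lemma A3 with $t=t_b+(L-1)T$, $t'=t_b+T$ and bound $2\chi D$. The point $x=Z(t)$ is within $C\varepsilon$ of $z((L-1)T)$, so the four quantities there obey this bound. By (14), $|\Phi_Ty-x|_+\ge D/(2H_1)\ge2A\chi D$. Since $2A\chi D\le d$ and $Z$ is unsettled, (i) is impossible, and (ii) gives the result.

Suppose instead that $D'>\chi D$. Put $\mu=\chi'D$. Choose $4\le j<j'\le L-5$ with $|z(jT)-z(j'T)|\le\mu$, and let $w=\sup z[(j+1)T,LT]\in\Sigma$.

Let $y'\in\Sigma$ satisfy $y'\ge w-\mu$, and let $u\in[jT,LT]$. Every point of $z[jT,(j+1)T]$ is within $\Lambda\mu$ of $z[j'T,(j'+1)T]$. Hence $|z(u)-y'|_+\le(\Lambda+1)\mu$. Also $\Phi_Tw\ge z[(L-3)T,(L-2)T]$, so (10) gives
$$|\Phi_Ty'-z(u+T)|_+\ge\chi D/H_1-C\varepsilon-\Lambda\mu\ge H(\Lambda+1)\mu.$$
By (5), $\Phi_Ty'\ge z(u+T)$ for all these $u$, and so $\Phi_Ty'\ge w$.

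Since $y\ge w-C_1\varepsilon$ and $\mu/\varepsilon$ is large, Lemma A5 gives $\mathcal L(Y)\ge w-\mu\ge z(LT)-d$. Here $z(LT)\in S$, as required.

*Step 5: the case $M_1\rho_s>R$.* Now $\operatorname{diam}z_0[0,2T]\le C\omega_0\le CM_1\sigma_s$. For large $s$, therefore, $z_0[0,2T]\subset\Sigma(1/(2T))$, and the forcing which defines $P_{M\sigma_s}Z(s)$ acts throughout $[0,T]$.

Continue the forced solution by (4) up to time $2T$. It lies between $z_0$ and $z_0+CM\sigma_s$, so for large $s$ some set of cutoffs is free along both solutions. By (8),
$$|\Phi_TP_{M\sigma_s}Z(s)-z_0(2T)|_+\ge cM\sigma_s.$$
Take $t=s$ and $t'=s+T$ in Lemma A3. The four quantities there are at most $C'\sigma_s$, and the lead is at least $(cM-C')\sigma_s$, where $C'$ depends on $M_1$ and $Q$ but not on $M$. The lemma thus applies for large $M$. For large $s$ one has $AC'\sigma_s\le d$, and again (ii) gives the result. ∎

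### The Stochastic Process

Put $\tau_n=\sum_{l\le n}1/l$, and let $X(t)=k(n)$ on $[\tau_n,\tau_{n+1})$. Let $\mathcal F_t$ be the history up to time $t$. Put
$$\bar w_n(x)=\int_0^1w_n(x,\theta)\,d\theta,\qquad\tilde w_n=w_n/\bar w_n.$$
For large $n$, $\bar w_n\equiv1$ under the corrected rule. Under the plain rule, by Assumption 6, $\bar w_n$ is bounded above and away from zero, has Lipschitz constant $C/h_n$, and equals 1 except within $c_Kh_n$ of the endpoints.

The following result of Dupuis and Ishii (1991) on normal reflection in a convex polyhedron will be used (see also Dupuis and Nagurney (1993)). Let $\psi$ be right-continuous with left limits, with $\psi(0)\in\Sigma$. Say that a $\Sigma$-valued function $x$ solves the Skorokhod problem with input $\psi$ if $x(t)=\psi(t)-\int_{(0,t]}\nu\,d\varsigma$, where $\varsigma$ is a locally finite measure and $\nu(t)$ is a unit vector in $N(x(t))$ for $\varsigma$-almost every $t$. Then any two solutions satisfy
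$$\sup_{u\le t}|x(u)-x'(u)|\le C\sup_{u\le t}|\psi(u)-\psi'(u)|, \tag{16}$$
where $C$ depends only on $\Sigma$.

**Lemma A8** *Fix $T$ and start from $X(s)=x$. Let $\theta(n)$ have conditional density $f+\psi_n$, where the function $\psi_n$ is determined by $k(n-1)$ and $|\psi_n|\le f$. Let $\hat z$ be the solution from $x$ at time $s$ whose forcing on $[\tau_{n-1},\tau_n)$ is*
$$q^i_j(n)=-\int\tilde w_n(k^i_j(n-1),\theta_i)\,\Delta U^i_j\,\psi_n(\theta)\,d\theta,$$
*where actions are determined by $k(n-1)$. Put $h=e^{-\eta s}$. For large $s$, uniformly in $x$ and $(\psi_n)$, the $L^2$ norm of $\sup_{[s,s+T]}|X-\hat z|$ is at most*

- *$C(\sigma_s+h+\sigma_s^2/h)$ under the plain rule;*
- *$C(\sigma_s+h)$ under the corrected rule;*
- *$C(\sigma_s+h^2)$ under the corrected rule and Assumption 2.*

*Proof.* The periods concerned have $n$ of order $e^s$, and there are $O(e^s)$ of them. Write $k(n)=k(n-1)+g_n-r_n$, where $r_n\in N(k(n))$ and $\|r_n\|\le\|g_n\|$. One has $|g_n|\le C\sigma_s^2$, and the conditional mean of $|g_n|^2$ is at most $C\sigma_s^2/n$.

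Let $\tilde g_n$ be $g_n$ with $\tilde w_n$ in place of $w_n$. The first step is to write
$$k(n)=x+\sum_l(\tilde g_l-\tilde r_l)+\mathcal R_n,\qquad\tilde r_l\in N(k(l)), \tag{17}$$
where the sum is over $s<\tau_l\le\tau_n$. Under the corrected rule this holds with $\mathcal R_n=0$.

Under the plain rule apply $\Psi_n(u)=\int_0^u1/\bar w_n$ to each coordinate. Then $|\Psi_n(u)-u|\le Ch$ and $|\Psi_n-\Psi_{n-1}|\le Ch/n$. By Taylor's formula,
$$\Psi_n(k(n))-\Psi_n(k(n-1))=\tilde g_n-\Psi_n'(k(n))\,r_n+O(|g_n|^2/h).$$
The vector $\tilde r_n=\Psi_n'(k(n))r_n$ is in $N(k(n))$ by (2). Summing gives (17) with $|\mathcal R_n|\le Ch+Ch^{-1}\sum|g_l|^2$. The conditional means of the $|g_l|^2$ sum to $O(\sigma_s^2)$ and their conditional variances to $O(\sigma_s^6)$. So $\sup|\mathcal R_n|$ has $L^2$ norm at most $C(h+\sigma_s^2/h)$.

As $\tilde w_n$ integrates to one, the conditional mean of $n\tilde g_n$ is $G(k(n-1))+q(n)+O(h)$. Under the corrected rule the weights have zero first moment about $x$, so with Assumption 2 the error is $O(h^2)$. By Doob's inequality, the supremum of the martingale part of $\sum\tilde g_l$ has $L^2$ norm $O(\sigma_s)$.

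By (17), $X$ therefore solves the Skorokhod problem with input $x+\int_s^t(G(X)+q)$ plus an error of the stated size. Replacing sums by integrals adds only $O(e^{-s})$. The function $\hat z$ solves it with input $x+\int_s^t(G(\hat z)+q)$. Now apply (16) and Gronwall's inequality. ∎

In each case of Theorem 2 the bound is $C\sigma_s$. Those cases are assumed until the end of the proof of that theorem. Taking $\psi_n=0$ gives, for large $m$,
$$\mathbb E\big(e_{m+1}(X)^2\mid\mathcal F_m\big)\le C\sigma_m^2. \tag{18}$$
In particular $X$ is almost surely a path.

**Lemma A9** *For each $\lambda>0$ and all sufficiently large non-random $Q$, almost surely infinitely many integers are $(\lambda,Q)$-good for $X$.*

*Proof.* Put $\zeta_m=e_m/\sigma_m$. By (18) and the strong law for martingales, $\limsup n^{-1}\sum_{m\le n}\zeta_m\le C_3$ almost surely, for a constant $C_3$.

If $F_m\to-\infty$, call $m$ a *peak* if $F_m\ge F_l$ for all $l\ge m$. The sequence $\max_{l\ge m}F_l$ falls between $m$ and $m+1$ only if $m$ is a peak, and then by at most $F_m-F_{m+1}$.

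First take $F_m=\sum_{l\le m}\zeta_l-Qm$, with $Q>C_3$. Each fall is at most $Q$, so the peaks have lower density at least $1-C_3/Q$. The path is $Q$-quiet from each of them.

Next take $F_m=\log\rho_m-\lambda m\le-\lambda m$. By (12), $\omega(X(m+1))\le C\omega(X(m))+Ce_{m+1}$. Hence $\rho_m/\rho_{m+1}\le C(1+\zeta_{m+1})$, and each fall is at most $C_\lambda\sqrt{1+\zeta_{m+1}}$. By the Cauchy–Schwarz inequality these peaks have lower density at least $\lambda^2/(C_\lambda^2(1+C_3))$.

For large $Q$ the two sets of peaks have infinite intersection, and each point of it is good. ∎

**Lemma A10** *For each $T$ there is $Q_0$ such that for every $M\ge1$ there is $c_M>0$ with the following property. For all large integers $s$ and all $x\in\Sigma$, given $X(s)=x$, with probability at least $c_M$,*
$$X(s+T)\ge P_{M\sigma_s}x-Q_0\sigma_s\quad\text{and }X\text{ is }Q_0\text{-quiet from }s+T.$$

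*Proof.* The distribution of signals during $[s,s+T]$ is changed so that every cutoff drifts upwards. If $k(n-1)\notin\Sigma(1/(4T))$, put $\psi_n=0$.

Otherwise, for each $i$ choose a player $l\ne i$ with a cutoff $u\in[1/(4T),1-1/(4T)]$. Let $I_i$ be the set of signals within $(1+c_K)h_n$ of a cutoff of $i$. For a small fixed $r<1/(4T)$ put
$$\varphi_i(\theta)=1\{\theta_i\in I_i\}\big(1\{u-r\le\theta_l<u\}-1\{u\le\theta_l<u+r\}\big),\qquad\psi_n=\kappa\sum_i\varphi_i.$$
Each $\varphi_i$ integrates to zero.

Increasing $\theta_l$ by $r$ across $u$ raises $a_l$. By Assumptions 1 and 3 it therefore raises each $\Delta U^i_j$ by at least a positive constant, if $r$ is small. So on $I_i$ the function $-\int\Delta U^i_j\varphi_i\,d\theta_{-i}$ is at least $c$, and it is Lipschitz in $\theta_i$. The contribution of $\varphi_i$ to $q^i_j(n)$ is thus at least $\kappa(c-Ch_n)$. That of $\varphi_{i'}$, for $i'\ne i$, is $O(\kappa h_n)$, because $I_{i'}$ has length $O(h_n)$.

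Take $\kappa$ to be a suitable constant times $M\sigma_s$. For large $s$, $|\psi_n|\le f/2$ and $0\le q\le CM\sigma_s$, with $q\ge M\sigma_s$ whenever $X\in\Sigma(1/(4T))$.

By Lemma A8, under the new law the event $\mathcal A=\{\sup|X-\hat z|\le Q_0\sigma_s\}$ has probability at least $1/2$, for some $Q_0$ independent of $M$. On $\mathcal A$, $|X(s+t)-\Phi_tx|\le(Q_0+CM)\sigma_s$. So for large $s$ the forcing dominates that in the definition of $P_{M\sigma_s}x$, and (7) gives the first assertion on $\mathcal A$.

Under the true law the likelihood ratio has second moment at most
$$\prod_n(1+C\kappa^2h_n)\le\exp\big(CM^2\sigma_s^2e^{(1-\eta)s}\big)=e^{CM^2}.$$
By the Cauchy–Schwarz inequality, $\mathcal A$ has true probability at least $e^{-CM^2}/4$.

Finally, by (18) and Chebyshev's inequality, the probability given $\mathcal F_{s+T}$ that $X$ is not $Q_0$-quiet from $s+T$ is at most $\sum_jC/(Q_0j)^2$. This is below $1/2$ for large $Q_0$. ∎

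### Proof of Theorem 2

*Convergence.* Suppose that the path $X$ does not converge. By Lemmas A2 and A4, $\mathcal L(X)$ has a neighbourhood in some $O_T$ and has no least or greatest element. By compactness, $|x-\inf\mathcal L(X)|_+$ and $|\sup\mathcal L(X)-x|_+$ are bounded away from zero for $x$ near $\mathcal L(X)$.

So $X$ is unsettled from some integer $s_0$, for some $T$, some rational $d$ and some $S$ which is a finite union of rational closed balls intersected with $\Sigma$. There are countably many choices. It suffices to fix one and show that the corresponding event $\mathcal E$ is null.

Take $\lambda$ from Lemma A7, then $Q\ge\max(1,Q_0)$ from Lemma A9, and then $M$ from Lemma A7. Let $\mathsf p_s(x)$ be the probability that the process started from $x$ at time $s$ is unsettled from $s$.

Let $s$ be large, and suppose that $x=Z(s)$ for some path $Z$ which is unsettled from $s$ and for which $s$ is good. Holding $Z$ fixed, let $Y$ be the process started afresh from $x$ at time $s$. Lemmas A10 and A7 give $\mathsf p_s(x)\le1-c_M$.

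Almost surely on $\mathcal E$, the realized path is such a $Z$ for infinitely many $s$. On the other hand, for $s\ge s_0$ the Markov property gives $\mathsf p_s(X(s))\ge\mathbb P(\mathcal E\mid\mathcal F_s)$. By Lévy's zero-one law this tends to 1 almost surely on $\mathcal E$. Hence $\mathbb P(\mathcal E)=0$.

*Instability.* Let $k$ be linearly unstable, and let $F$ be the smallest face containing it. The subspace $E$ has one coordinate for each group of a player's equal cutoffs in $(0,1)$. Let $\mathbf e$ be the indicator vector of all cutoffs in $(0,1)$.

In these coordinates the matrix in Definition 2 has non-positive diagonal, by Assumption 3 and the equilibrium condition. Its other entries are zero within a player and, by (1), positive between players. As it is unstable, two players are responsive and the matrix is irreducible. Fix $T$ with $k\in\Sigma(1/T)$.

Near $k$, the distance of a solution from $F$ falls at a rate bounded away from zero until it vanishes, because $G(k)$ is in the relative interior of $N(k)$. So solutions starting near $k$ are in $F$ by time 1, and then follow a $C^1$ flow on $F$ while they remain near $k$. By (8), $\Phi_1(x+r\mathbf e)\ge\Phi_1x+cr\mathbf e$ for $x$ near $k$ and small $r\ge0$. The Perron–Frobenius theorem now gives an integer $T_1$ and a small neighbourhood $S$ of $k$ such that
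$$\Phi_{T_1}(x+r\mathbf e)\ge\Phi_{T_1}x+3r\mathbf e\qquad(x\in S,\ 0\le r\le\operatorname{diam}S). \tag{19}$$

Suppose that $Z$ and $Y$ satisfy (13), with $\lambda=1$, and both stay in $S$ from $s$ on. Let $r_j$ be the least coordinate of $Y-Z$ in the support of $\mathbf e$ at time $s+T+1+jT_1$. At these times both paths are within $C\sigma_s$ of $F$, where $C$ may now depend on $Q$ but not on $M$.

For large $s$, (8) gives $r_0\ge(cM-C)\sigma_s$. By (19) and (7), $r_{j+1}\ge3r_j-C\sigma_s$ while $r_j\ge0$. For large $M$ it follows that $r_j\to\infty$, which is impossible.

The zero-one argument above therefore shows that $X$ has probability zero of eventually remaining in $S$. Countably many such neighbourhoods cover the set of linearly unstable equilibria. ∎

### Proof of Theorem 1

Since $0<\eta<1/2$, the first bound in Lemma A8 decays exponentially in $s$. So $X$ is almost surely a path.

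Consider a solution of (4) at a time at which it is differentiable and $x^i_1\le\underline\theta$. Suppose that exactly $l$ cutoffs of player $i$ equal $x^i_1$. They have a common derivative, and raising them together is feasible. So
$$l\,\dot x^i_1\ge\sum_{j\le l}G^i_j(x)\ge c>0,$$
because action 0 is strictly better than action $l$ at that signal. The same argument applies at the top. After a bounded time every solution therefore has all its cutoffs in $[\underline\theta,1-\underline\theta]$. By invariance, so does every point of $\mathcal L(X)$.

For each $n_0$, run the corrected rule from $k(n_0)$ with the same subsequent signals. By Lemma 2 and Theorem 2(c), almost surely each of these countably many processes converges to an equilibrium which is not linearly unstable. The two rules agree away from the endpoints. So almost surely the plain process coincides with one of these processes from some period on. ∎
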